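# A Short Proof of Global Convergence for a Penalty-Barrier Interior Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Akrotirianakis and Rustem for their primal-dual interior point algorithm. Like them, we assume twice continuously differentiable data, bounded primal iterates, linear independence of the asymptotically active constraints, and solvable Newton systems with bounded, uniformly positive definite Hessian approximations. The proof uses the fact that the optimality conditions are affine in the multipliers. It needs neither the inverse of the Newton matrix nor a second order expansion. For runs governed by the penalty-barrier merit function, the remaining hypotheses of the original theorem are unnecessary. Runs that switch to the residual merit function were originally treated by citation. We prove convergence for these under a descent condition that holds for exact Hessians, and we show by an example that this condition cannot be omitted.

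**Key Words:** Non-linear programming, primal-dual interior point methods, adaptive penalty parameter, Armijo rule, global convergence.

## 1 Introduction

This paper concerns the algorithm of Akrotirianakis and Rustem [1] for the problem

$$\min f(x)\quad\text{subject to}\quad g(x)=0,\quad x\ge 0, \tag{1}$$

where $f:\Re^n\to\Re$ and $g:\Re^n\to\Re^q$. Its inner iterations take quasi-Newton steps on the perturbed optimality conditions, with the barrier parameter fixed. A penalty-barrier merit function controls the steps. If a descent test fails close to feasibility, the algorithm switches to the norm of the residual. The main result of [1] is that the inner iterations solve the perturbed conditions in the limit (Theorem 2 there), so that the outer iterations accumulate at KKT points of (1) (Theorem 3 there).

The original proof estimates the step-size through a second order expansion and bounds the directions by inverting a partitioned Newton matrix. It then passes to the limit in each optimality condition separately. We avoid all three computations. The descent test alone shows that the primal directions are bounded and tend to zero. A single identity then shows that the whole residual tends to zero. The resulting proof consists of Lemmas 1 and 2, inequality (7), and Theorems 1 and 3 below. It uses no result of [1].

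Two further arguments supply what [1] assumes or cites. Lemma 3 derives the hypothesis that the penalty parameter settles from the standing assumptions of section 3. Theorem 2 treats the iterations after a switch, for which [1] refers to El-Bakry *et al.* [4] and Zakovic *et al.* [9]. Here we require a direction of sufficient descent for the residual norm. This is automatic when the Newton matrix is the true Jacobian, as in [4]. For arbitrary bounded, uniformly positive definite approximations, convergence after a switch is false.

The closest earlier analysis, apart from [1], is that of Yamashita [8]. The dual step-size rule, the bounds it gives, and the plan of showing that the unit dual step is eventually accepted come from [8] and [1]. Our tools are standard. Lemma 1 is the usual bound on multipliers under linear independence, and Lemma 2 is the usual argument for Armijo's rule (see Bertsekas [2]). Writing a Newton system in terms of the updated multipliers is customary in sequential quadratic programming. Our contribution is to arrange these tools so that the other estimates are not needed.

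We keep the boundedness and regularity assumptions of [1]. Wächter and Biegler [6] and Byrd, Marazzi and Nocedal [3] show how line search Newton methods can stall when regularity is lost. Griva *et al.* [5] replace boundedness of the iterates by conditions on the problem, for a different algorithm.

Section 2 introduces the Newton system, and section 3 the algorithm and its rules. Section 4 proves convergence. Section 5 contains the example, and section 6 concludes.

## 2 Basic Iteration

Let $A(x)$ be the $q\times n$ Jacobian of $g$. Let $X=\mathrm{diag}(x)$ and $Z=\mathrm{diag}(z)$, and let $e$ be the vector of ones. The superscript $i$ denotes a component. We collect the multipliers in $u=(y,z)$ and write $w=(x,u)$.

For a penalty parameter $c\ge0$ and a barrier parameter $\mu>0$, the perturbed optimality conditions are $F=0$ and $x,z>0$, where

$$F(x,u;c,\mu)=\begin{pmatrix}\nabla f(x)+cA(x)^Tg(x)-A(x)^Ty-z\\ g(x)\\ Xz-\mu e\end{pmatrix}.$$

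We omit $c$ and $\mu$ when they are clear, and write $F_k,g_k,A_k$ for values at the $k$-th iterate. The map $F$ is affine in $u$:

$$F(x,u)=F(x,0)+B(x)u,\qquad B(x)u=\begin{pmatrix}-A(x)^Ty-z\\0\\Xz\end{pmatrix}. \tag{2}$$

Let $H_k$ be a symmetric approximation to the Hessian of the augmented Lagrangian $f-y^Tg+\frac c2\|g\|^2$. The Newton system of [1] is

$$G_k\Delta x_k+B(x_k)\Delta u_k=-F_k,\qquad G_k=\begin{pmatrix}H_k\\A_k\\Z_k\end{pmatrix}. \tag{3}$$

Put $\hat u_k=(\hat y_k,\hat z_k)=u_k+\Delta u_k$. By (2), system (3) is the identity

$$F(x_k,\hat u_k)=-G_k\Delta x_k. \tag{4}$$

Thus the primal direction controls the entire residual left by a full dual step.

## 3 Description of the Algorithm

The parameters are $\beta,\gamma,\rho,\eta\in(0,1)$, $\delta,\epsilon_g>0$ and $0<m\le1\le M$. They are constant while $\mu$ is fixed. The first merit function is

$$\Phi(x;c)=f(x)+\frac c2\|g(x)\|^2-\mu\sum_{i=1}^n\log x^i.$$

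To *backtrack* on a function $\Psi$ at $v$ along $d$, from a trial step $\hat\alpha$ and with constant $\rho$, is to select the first $\alpha$ among $\hat\alpha,\beta\hat\alpha,\beta^2\hat\alpha,\dots$ such that

$$\Psi(v+\alpha d)-\Psi(v)\le\rho\alpha\nabla\Psi(v)^Td. \tag{5}$$

Let $\alpha^{\max}_{xk}=\min\{-x_k^i/\Delta x_k^i:\Delta x_k^i<0\}$, with $\min\emptyset=\infty$. Define $\alpha_{zk}^{\max}$ in the same way.

**Algorithm 1** (inner iteration of [1], started with $x_0,z_0>0$)

*Step 1: Direction.* Solve (3) with $c=c_k$. Put
$$b_k=\nabla f(x_k)-\mu X_k^{-1}e,\qquad N_k=b_k^T\Delta x_k+\Delta x_k^TH_k\Delta x_k.$$

*Step 2: Penalty.* Set $c_{k+1}=c_k$. If no switch has yet occurred and $N_k>c_k\|g_k\|^2$, then:

- if $\|g_k\|^2>\epsilon_g$, reset $c_{k+1}=\max\{N_k/\|g_k\|^2,\ c_k+\delta\}$;
- if $0<\|g_k\|^2\le\epsilon_g$, the *switch* occurs.

*Step 3a: Step-sizes if no switch has occurred.* Find $\alpha_{xk}$ by backtracking on $\Phi(\cdot\,;c_{k+1})$ along $\Delta x_k$, from $\min\{1,\gamma\alpha_{xk}^{\max}\}$ and with constant $\rho$. Set $x_{k+1}=x_k+\alpha_{xk}\Delta x_k$. Set $u_{k+1}=u_k+\alpha_{zk}\Delta u_k$, where $\alpha_{zk}$ is the largest number in $[0,1]$ for which

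$$\min\{\tfrac12m\mu,\ x_{k+1}^iz_k^i\}\le x_{k+1}^iz_{k+1}^i\le\max\{2M\mu,\ x_{k+1}^iz_k^i\},\qquad i=1,\dots,n. \tag{6}$$

*Step 3b: Step-size from the switch onwards.* Find $\alpha_k$ by backtracking on $\|F\|^2$ along $\Delta w_k$, from $\min\{1,\gamma\alpha_{xk}^{\max},\gamma\alpha_{zk}^{\max}\}$ and with constant $\rho/2$. Set $w_{k+1}=w_k+\alpha_k\Delta w_k$.

The inner iterations stop when $\|F_k\|\le\eta\mu$ and $\|g_k\|^2\le\epsilon_g$. The outer iteration then records the current point, replaces $\mu$ by a positive number at most $0.95\mu$, cancels the switch, and resumes. To study a fixed $\mu$, we disregard the stopping test and call the resulting sequence a *run*.

**Assumptions:**

**A1:** The functions $f$ and $g$ are twice continuously differentiable.

**A2:** The sequence $\{x_k\}$ is bounded. At each of its limit points $\bar x$, the rows of $A(\bar x)$ and the unit vectors $e_i$, $i\in I$, are linearly independent, where $I=\{i:\liminf_k x_k^i=0\}$.

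**H:** Each system (3) is solvable, and there are $m',M'>0$ with $m'\|v\|^2\le v^TH_kv\le M'\|v\|^2$ for all $k$ and $v$.

These are assumptions A1 and A2 of [1] and conditions (ii) and (iii) of its Theorem 1. The points at which independence holds are not specified in [1]. We require it only at limit points, where [1] also uses it.

**Lemma 1** *Under A1 and A2 there is a constant $C$ such that $\|u\|\le C\|B(x_k)u\|$ for all $u$ and all large $k$. Hence any sequence $\{u_k'\}$ for which $\{F(x_k,u_k')\}$ is bounded, with $c$ and $\mu$ bounded, is itself bounded.*

**Proof** Let $\bar x$ be a limit point and let $B(\bar x)u=0$. Then $z$ is supported in $I$ and $A(\bar x)^Ty+z=0$, so $u=0$ by A2. The continuous function $\min_{\|u\|=1}\|B(x)u\|$ is therefore positive at every limit point of the bounded sequence $\{x_k\}$. This proves the inequality. The second claim follows from (2). •

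### 3.1 Primal step-size rule

**Lemma 2** *Let $\Psi$ be continuously differentiable on an open set, and let $\{v_k\}$ lie in a compact subset of that set. Suppose that $\{d_k\}$ is bounded, that $\nabla\Psi(v_k)^Td_k\le-\epsilon<0$, and that the trial steps are at least $\tau>0$. Then the steps selected by backtracking are bounded away from zero.*

**Proof** The gradient is uniformly continuous near the compact set. By the mean value theorem there is $\bar\alpha>0$ such that, for all $k$ and $0<\alpha\le\bar\alpha$,
$$\Psi(v_k+\alpha d_k)-\Psi(v_k)\le\alpha\nabla\Psi(v_k)^Td_k+\alpha(1-\rho)\epsilon.$$
This implies (5), so the selected step is at least $\min\{\tau,\beta\bar\alpha\}$. •

### 3.2 Dual step-size rule

In a run without a switch, dividing (6) by $x_{k+1}^i$ and using induction gives

$$\min\Big\{z_0^i,\ \frac{m\mu}{2\max_{j\le k}x_j^i}\Big\}\le z_k^i\le\max\Big\{z_0^i,\ \frac{2M\mu}{\min_{j\le k}x_j^i}\Big\}. \tag{7}$$

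### 3.3 Penalty parameter selection rule

The convergence theorem of [1] assumes the conclusion of the next lemma, as part of its condition (iv). A reader who wants only that theorem may skip the proof.

**Lemma 3** *Under A1, A2 and H, in a run without a switch there is a constant $c$ such that $c_k=c$ and $N_k\le c\|g_k\|^2$ for all large $k$.*

**Proof** Put $D_k=X_k^{-1}Z_k$ and $\lambda_k=\hat y_k-c_kg_k$. Eliminating $\hat z_k$ from (4) gives
$$A_k^T\lambda_k=b_k+(H_k+D_k)\Delta x_k.$$
Consider the rows $i\notin I$ of this equation. Their entries of $b_k$ and $D_k$ are bounded, by (7). By A2, these rows of $A(\bar x)^T$ form an injective matrix at every limit point $\bar x$. As in Lemma 1, it follows that $\|\lambda_k\|=O(1+\|\Delta x_k\|)$.

Multiplying the equation by $\Delta x_k^T$ and using $A_k\Delta x_k=-g_k$, we obtain

$$N_k=-\Delta x_k^TD_k\Delta x_k-g_k^T\lambda_k. \tag{8}$$

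By (7), the diagonal of $D_k$ is bounded away from zero. The negative quadratic term in (8) thus dominates the other, and $N=\sup_kN_k<\infty$. An update of the penalty parameter requires $c_k<N/\epsilon_g$ and adds at least $\delta$, so there are finitely many updates. After the last one, $N_k>c\|g_k\|^2$ is excluded by Step 2 if $g_k\ne0$, and by (8) if $g_k=0$. •

Since $A_k\Delta x_k=-g_k$, the inequality $N_k\le c\|g_k\|^2$ gives

$$\nabla\Phi(x_k;c)^T\Delta x_k=b_k^T\Delta x_k-c\|g_k\|^2\le-m'\|\Delta x_k\|^2. \tag{9}$$

By Step 2 and (8), inequality (9) holds with $c=c_{k+1}$ whenever Step 3a is executed. Its line search is therefore finite.

## 4 Global Convergence

We begin with the main theorem.

**Theorem 1** *Let $\mu$ be fixed, and let A1, A2 and H hold for a run without a switch. Then $\{w_k\}$ is bounded and $F_k\to0$. In particular, every limit point satisfies the perturbed optimality conditions, and the stopping test is met after finitely many iterations.*

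**Proof** By Lemma 3, we may discard finitely many iterations so that $c_k=c$ and (9) holds throughout. Then $\Phi(x_k)$ is nonincreasing. Because of the barrier term, the bounded sequence $\{x_k\}$ stays in a compact subset of the open positive orthant. By (7), $\{z_k\}$ is bounded, and hence so is $\{G_k\}$.

By (9) and the Cauchy-Schwarz inequality, $\|\Delta x_k\|\le\|\nabla\Phi(x_k)\|/m'$. So the primal directions are bounded, and the trial steps are bounded away from zero. If $\|\Delta x_k\|\ge\epsilon>0$ along a subsequence, then (9), Lemma 2 and (5) make $\Phi$ decrease by a fixed amount infinitely often. This is impossible on a compact set. Therefore $\Delta x_k\to0$.

Identity (4) now gives $F(x_k,\hat u_k)\to0$, so $\{\hat u_k\}$ is bounded by Lemma 1. Since $x_{k+1}-x_k\to0$, uniform continuity gives
$$F(x_{k+1},\hat u_k)\to0.$$
The last block says that $x_{k+1}^i\hat z_k^i\to\mu$, and $\mu$ is interior to $[\frac12m\mu,2M\mu]$. Hence (6) accepts the unit dual step for all large $k$. For those $k$ we have $w_{k+1}=(x_{k+1},\hat u_k)$, which proves the theorem. •

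After a switch the penalty parameter is constant. Let $F'$ denote the true Jacobian of $F$ with respect to $w$. We consider the descent condition

$$F_k^TF'(w_k)\Delta w_k\le-\sigma\|F_k\|^2\qquad\text{for a fixed }\sigma>0. \tag{10}$$

If $H_k$ is the exact Hessian, then (3) reads $F'(w_k)\Delta w_k=-F_k$, and (10) holds with $\sigma=1$. Under (10) the line search of Step 3b is finite whenever $F_k\ne0$.

**Theorem 2** *Let $\mu$ be fixed, and let A1, A2 and H hold for a run with a switch. If (10) holds for all large $k$, then the conclusions of Theorem 1 hold.*

**Proof** For large $k$ we have $\|F_{k+1}\|^2\le(1-\rho\sigma\alpha_k)\|F_k\|^2$. Thus $\|F_k\|$ converges, and $\{w_k\}$ is bounded by Lemma 1. Lemma 1 applied to (3), and the first two blocks of (3), give respectively

$$\|\Delta w_k\|=O(\|F_k\|+\|\Delta x_k\|),\qquad \Delta x_k^T\Delta z_k\ge m'\|\Delta x_k\|^2-\|F_k\|\,\|\Delta w_k\|. \tag{11}$$

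Indeed, $\Delta x_k^T\Delta z_k=\Delta x_k^TH_k\Delta x_k+r_k^T\Delta x_k+g_k^T\Delta y_k$, where $r_k$ is the first block of $F_k$.

Put $p_k^i=x_k^iz_k^i>0$. The third block of (3) is $z_k^i\Delta x_k^i+x_k^i\Delta z_k^i=\mu-p_k^i$. As in linear programming [7], it yields

$$p_{k+1}^i-p_k^i=\alpha_k(\mu-p_k^i)+\alpha_k^2\Delta x_k^i\Delta z_k^i, \tag{12}$$

$$4p_k^i\,\Delta x_k^i\Delta z_k^i\le(\mu-p_k^i)^2. \tag{13}$$

Suppose that $\lim\|F_k\|>0$. Then $\sum\alpha_k<\infty$. We claim that $\|\Delta w_k\|\to\infty$. By the third block, $\Delta x_k^i<0$ implies $x_k^i(z_k^i+\Delta z_k^i)>\mu$, and the same holds with $x$ and $z$ exchanged. Along a subsequence with bounded directions, the decreasing components would therefore be bounded away from zero, and so would the trial steps. Lemma 2 would then contradict $\alpha_k\to0$. This proves the claim.

By (11), there is now $\theta>0$ with $\Delta x_k^T\Delta z_k\ge\theta\|\Delta w_k\|^2$ for large $k$. Summing (12) over $i$ and $k$ shows that $\sum\alpha_k^2\|\Delta w_k\|^2<\infty$. By (12) again, each sequence $\{p_k^i\}$ converges.

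Let $P=\{i:p_k^i\to0\}$. For $i\notin P$, the products $\Delta x_k^i\Delta z_k^i$ are bounded above by (13). Hence $\sum_{i\in P}\Delta x_k^i\Delta z_k^i\to+\infty$, and in particular $P\neq\emptyset$. By (12), the positive sequence $\sum_{i\in P}p_k^i$ is eventually increasing. It also tends to zero, which is a contradiction. •

**Remark 1** The proof in [1] establishes convergence along subsequences, and Theorems 1 and 2 cover every convergent subsequence. If one limit point is an isolated zero of $F$, the entire run converges to it. To see this, note that $\Delta x_k\to0$ in both theorems; in Theorem 2 this follows from (11), (13) and $F_k\to0$. Then $\Delta u_k\to0$ by (3) and Lemma 1. A bounded sequence whose increments tend to zero has a connected set of limit points, which here must be a single point.

It remains to let $\mu$ tend to zero. Write $\tilde w_l=(\tilde x_l,\tilde y_l,\tilde z_l)$ for the point recorded at the $l$-th outer iteration, and $\tilde c_l,\mu_l$ for the parameters at that moment.

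**Theorem 3** *Let $\mu_l\to0$, $\tilde x_l,\tilde z_l>0$ and $\|F(\tilde w_l;\tilde c_l,\mu_l)\|\le\eta\mu_l$. Assume A1, and A2 for $\{\tilde x_l\}$. Put $\lambda_l=\tilde y_l-\tilde c_lg(\tilde x_l)$. Then $\{(\tilde x_l,\lambda_l,\tilde z_l)\}$ is bounded, and all its limit points are KKT points of (1). If $\{\tilde c_l\}$ is bounded, in particular if it is constant as in [1, Theorem 3], the same is true of $\{\tilde w_l\}$.*

**Proof** We have
$$F(\tilde x_l,\lambda_l,\tilde z_l;0,\mu_l)=F(\tilde w_l;\tilde c_l,\mu_l)\to0.$$
Lemma 1 gives boundedness. By continuity, every limit point satisfies $F(\cdot\,;0,0)=0$ and $x,z\ge0$, which are the KKT conditions. If $\{\tilde c_l\}$ is bounded, then $\tilde y_l-\lambda_l\to0$ because $g(\tilde x_l)\to0$. •

## 5 An Example

We show that (10) cannot be deleted from Theorem 2. Write $x=(a,\xi)$, fix $t>0$ with $t^2<\epsilon_g$, and consider
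$$\min\ \xi-a\quad\text{subject to}\quad t(a-1)=0,\quad a,\xi\ge0.$$
The solution $(1,0)$ is a nondegenerate, strictly complementary vertex. Take $\mu=c_0=1$ and $H_k=\mathrm{diag}(t^2,h_k)$, with $\gamma=0.995$ and $\rho=10^{-4}$ as in [1]. The level sets of $\Phi$ are compact.

Start from $x_0=(2,\frac1{16})$, $y_0=0$ and $z_0=(1,14)$, with $h_0=16$. Then
$$\Delta x_0=(-1,\tfrac1{16}),\qquad\Delta y_0=-2/t,\qquad\Delta z_0=(0,-12),\qquad N_0=\tfrac58+t^2.$$
Since $\|g_0\|^2=t^2$, the switch occurs. The unit step is accepted, because it reduces $\|F\|^2$ from more than $169$ to $25/16$, while $F_0^TF'(w_0)\Delta w_0=13-\|F_0\|^2$. It gives $x_1=(1,\frac18)$ and $z_1=(1,2)$.

From now on $g_k=0$, so $N_k\le0$ by (8), and condition (iv) of [1] holds from $k=1$. Only $\xi$ and its multiplier $\zeta$ move. We have $\|F\|^2=(1-\zeta)^2+(\xi\zeta-1)^2$, and (3) reduces to
$$h\Delta\xi-\Delta\zeta=\zeta-1,\qquad\zeta\Delta\xi+\xi\Delta\zeta=1-\xi\zeta.$$
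Expanding and dropping a square gives

$$\|F(w+\alpha\Delta w)\|^2-\|F(w)\|^2\ge2s\alpha+\kappa\alpha^2, \tag{14}$$

where
$$s=F^TF'\Delta w=(\zeta-1)\Delta\zeta-(\xi\zeta-1)^2,\qquad\kappa=(\Delta\zeta)^2+2(\xi\zeta-1)\Delta\xi\Delta\zeta.$$
At $(\xi,\zeta)=(\frac18,2)$ we find $s=\frac{87}{16}-\frac{112}{h+16}$. This has a simple zero at $h=\frac{400}{87}\in(4,5)$. There $\Delta\xi=\frac{87}{256}$, $\Delta\zeta=\frac9{16}$ and $\kappa=\frac9{16}\cdot\frac{27}{512}>0$.

By the implicit function theorem and continuity, there are $\kappa_0>0$ and a closed disc $U$ of radius $R>0$ about $(\frac18,2)$, inside the positive quadrant, with the following properties:

- On $U$ we have $\|F\|>1$, and the directions for $h\in[4,5]$ are uniformly bounded.
- At each point of $U$ we can choose $h\in[4,5]$ so that $\kappa\ge\kappa_0$ and $s$ is negative and as close to zero as we wish.

With such a choice the line search terminates, and (14) bounds the accepted step by $2|s|/\kappa_0$. For $k\ge1$ we may therefore choose $h_k$ so that $\|w_{k+1}-w_k\|<2^{-k}R$. The pair $(\xi,\zeta)$ never leaves $U$. The run satisfies A1, A2 and H, but $\|F_k\|>1>\eta\mu$ for every $k$.

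## 6 Summary and Conclusions

Under A1, A2 and H, convergence with the penalty-barrier merit function follows from two facts: the descent inequality (9) forces $\Delta x_k\to0$, and identity (4) transfers this to the residual. Strict complementarity and second order sufficiency are not needed, nor are the hypotheses of [1] on level sets, on the penalty parameter and on the size of $\|g_k\|$. The multiplier bound used for the inner iterations also settles the outer ones. After a switch, the same conclusions hold under the descent condition (10), and they can fail without it.
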